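# Wider is Better in Classification: Max-Margin Random Feature Models Improve at Every Width Past the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural classifiers often keep improving with width long after they can fit their training labels. The simplest model of this behavior is the max-margin classifier on random features (RF). Montanari, Ruan, Sohn and Yan computed its limiting test error and observed numerically that it decreases with width. We prove that it does.

Specifically, for Gaussian random features with a general kernel spectrum and noisy or noiseless single-index labels, the limiting test error is strictly decreasing from the separability threshold to infinite width. No hyperparameter is tuned. The conclusion carries over to shallow tanh networks with a trained last layer. We also show that a soft-margin classifier benefits from both more features and more data, on either side of the threshold, once its ridge is adjusted. Our proofs extend the RF regression eigenframework of Simon et al. to classification and combine it with a new inequality for the distribution of margins.

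## 1 Introduction

Widening a classifier that already has zero training error usually lowers its test error (Neyshabur et al., 2015; Belkin et al., 2019). A natural place to study this is a shallow network whose first layer is random and frozen. Once the width exceeds a threshold $k_*$, the data become separable, and gradient descent on the logistic loss converges in direction to the max-margin classifier (Soudry et al., 2018). Writing $\mathcal E(k)$ for the limiting test error of this classifier at width $k$, we would like a theorem of the form

$$\text{if } k'>k>k_*,\ \text{ then }\ \mathcal E(k')<\mathcal E(k).$$

Montanari et al. (2025), in work first circulated in 2019, characterized $\mathcal E(k)$ by a system of nonlinear equations and observed this monotonicity by solving the system numerically. To our knowledge it has remained unproved, even for isotropic inputs.

Why is it not obvious? The margin grows with width, but Montanari et al. show that margin bounds can be vacuous in this regime and can predict the wrong trend. They also exhibit feature models in which the max-margin error increases as features are added. Finally, there is no ridge parameter with which a wide model could imitate a narrow one.

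Our starting point is the treatment of RF *regression* by Simon et al. (2024). They express the risk through an implicit regularization constant $\gamma$, which determines how well each kernel eigenmode is learned. If $\gamma$ is held fixed, extra features only remove noise. In ridgeless regression past the interpolation threshold, $\gamma$ is set by the number of samples and so stays fixed automatically. In classification it is set by the number of *support vectors*, which changes with the width.

We handle this by holding the classifier's accuracy fixed and solving for everything else. An inequality about margins shows that the accuracy determines $\gamma$, and then the width. Two widths therefore never have the same accuracy, and monotonicity follows by continuity.

We contribute the following:

- An eigenframework for RF classification in which the width of a max-margin model enters through a single coefficient (Theorem 1).
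- A proof that max-margin test error strictly decreases with width (Theorem 2), including for nonlinear networks (Corollary 1).
- A proof that more features and more data benefit the squared-hinge classifier when its ridge is adjusted (Theorem 3).

## 2 Related work

**Monotonicity in regression.** Nakkiran et al. (2021) show that optimal ridge removes double descent in isotropic models, and Patil & Du (2023) prove asymptotic sample-wise monotonicity for general covariances. Simon et al. (2024) show that their RF risk estimate decreases with features and samples at optimal ridge, and with features at zero ridge past the interpolation threshold. Defilippis et al. (2024) give rigorous error bounds for that estimate. We take from Simon et al. the parameterization by two implicit constants, the two-stage derivation, and the device of spending ridge to hold $\gamma$ fixed. All of these works concern the square loss.

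**The generalization of max-margin classifiers.** Exact analyses go back to Gardner (1988) and, for kernels, Dietrich et al. (1999). Separability thresholds were found by Cover (1965) and Candès & Sur (2020). The work closest to ours is Montanari et al. (2025), who rigorously compute the threshold, margin and test error for anisotropic Gaussian features, as well as the infinite-width limit of the RF model. Gerace et al. (2020) and Loureiro et al. (2021) obtain formulas for general convex losses, and Montanari et al. (2023) prove universality for nonlinear random features. In these papers the shape of the error curve is found numerically. Our Theorem 1 recasts this kind of asymptotic formula, and we do not claim the existence of a limit as new. The new results are Lemma 1 and the monotonicity theorems.

**Classification as regression.** In very high dimension every training point is a support vector, and the max-margin classifier coincides with the least-squares interpolator (Hsu et al., 2021). This reduction is not available in the proportional regime that we study.

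## 3 Preliminaries

We observe $N$ independent samples with labels $y_i\in\{\pm1\}$ and feature vectors $\psi_i\in\mathbb R^K$. The inputs have dimension $d\to\infty$, with $N/d\to n\in(0,\infty)$ and $K/d\to k\in(0,\infty)$. We call $n$ the sample size and $k$ the width. For a ridge $\delta>0$, the soft-margin classifier is $\operatorname{sign}(\hat\theta^\top\psi)$, where

$$\hat\theta=\arg\min_\theta\ \|\theta\|^2+\frac1{\delta d}\sum_{i=1}^N(1-y_i\theta^\top\psi_i)_+^2 .$$

For $\delta=0$ we minimize $\|\theta\|^2$ subject to $y_i\theta^\top\psi_i\ge1$ for all $i$. This is the max-margin classifier. Throughout, $x_\pm=\max(\pm x,0)$, and $\varphi,\Phi$ are the standard normal density and distribution function.

### 3.1 Task eigenstructure and Gaussian features

Inputs are $x\sim\mathcal N(0,I_d)$. The target is $G=v^\top x$ for a unit vector $v$, and $\mathbb P(y=1\mid x)=f(G)$ for a measurable $f:\mathbb R\to[0,1]$. The features are

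$$\psi=K^{-1/2}\big(W\Lambda^{1/2}x+\sqrt{\tau d}\,\xi\big).$$

Here $W\in\mathbb R^{K\times d}$ has independent standard normal entries, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and $\xi\sim\mathcal N(0,I_K)$ is drawn afresh for each sample. The $\lambda_i$ are the leading kernel eigenvalues, rescaled by $d$. The constant $\tau$ is the total weight of a tail of tiny eigenvalues, such as a nonlinear activation produces. Up to normalizing the rows of $W$, the case $\Lambda\propto I$ is the Gaussian RF model of Montanari et al. (2025).

**Assumption 1 (Eigenstructure).** We have $\tau>0$, and the $\lambda_i$ are nonnegative and bounded uniformly in $d$. The measures that give $\lambda_i$ mass $1/d$ and mass $v_i^2$ converge weakly to $\mu$ and $\nu$, respectively. Neither limit is the point mass at zero.

**Assumption 2 (Labels).** For $s>0$ we have $f(s)\ge f(-s)$, with strict inequality on a set of positive measure.

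Both assumptions are in force throughout. The second covers noiseless labels, logistic and probit noise, and random label flips. It requires neither continuity nor monotonicity of $f$.

By width $k=\infty$ we mean the classifier with the limiting kernel $x_i^\top\Lambda x_j/d+\tau\mathbf 1_{i=j}$. Equivalently, it has features $\Lambda^{1/2}x$ and ridge $\delta+\tau$.

Let $S=yG$, and let $Z$ be an independent standard normal. The density of $S$ is $\varphi(s)(1+f(s)-f(-s))$, so $\mathbb ES>0$. The *alignment* $\rho$ of a classifier is the correlation between $\theta^\top\psi$ and $G$ on a test point. Its test margin $y\theta^\top\psi$, scaled to unit second moment, is distributed as

$$M=\rho S+rZ,\qquad r=\sqrt{1-\rho^2}.$$

Its test error is therefore

$$e(\rho)=\mathbb P(M<0)=\frac12-\int_0^\infty\varphi(s)\big(f(s)-f(-s)\big)\big(2\Phi(\rho s/r)-1\big)\,ds,$$

which is continuous and strictly decreasing in $\rho$.

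## 4 More features are better for max-margin classification

### 4.1 An eigenframework for RF classification

For $\gamma>0$, let $\mathcal L=\lambda/(\lambda+\gamma)$ be the learnability of a mode with eigenvalue $\lambda$, and set

$$z=\int\mathcal L\,d\mu+\frac\tau\gamma,\qquad q=\int\mathcal L^2d\mu,\qquad \ell=\int\mathcal L\,d\nu,\qquad \ell_2=\int\mathcal L^2d\nu .$$

All four decrease strictly to zero as $\gamma\to\infty$, and $z\to\infty$ as $\gamma\to0$. They satisfy $0<q<z$ and $0<\ell^2\le\ell_2<\ell<1$.

For an alignment $\rho\in(0,1)$ and a margin level $t\in\mathbb R$, set

$$U=(t-M)_+,\qquad P=\mathbb P(M<t),\qquad H=\frac{\mathbb E[SU]}P,\qquad a=\frac\rho\ell,\qquad b=\frac{\sqrt{\mathbb EU^2}}{\sqrt n\,P},$$

$$V_0=a^2\ell_2+b^2q,\qquad V_1=a^2(\ell-\ell_2)+b^2(z-q)>0 .$$

> **Theorem 1 (Eigenframework for RF classification).** Let $k\in(0,\infty]$ and $\delta\ge0$. Suppose that $\rho\in(0,1)$, $t\in\mathbb R$ and $\gamma>0$ satisfy
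>
> $$nP=z+\frac\delta\kappa,\qquad\text{where }\ \kappa=\gamma\Big(1-\frac zk\Big)>0,\tag{1}$$
>
> $$H=\rho\,(1/\ell-1),\tag{2}$$
>
> $$V_0+\varepsilon V_1=1,\qquad\text{where }\ \varepsilon=\frac{z-q}{k-q}.\tag{3}$$
>
> Then $\hat\theta$ exists with probability tending to one, its alignment converges in probability to $\rho$, and its test error converges in probability to $\mathcal E(n,k,\delta):=e(\rho)$.

Equation (1) is the pair of equations that Simon et al. use to define $\kappa$ and $\gamma$, with $n$ replaced by $nP$. One may read $P$ as the fraction of support vectors. Equation (2) balances the pull of the labels against the shrinkage of the signal. Equation (3) splits the variance of the prediction into a part $V_0$ present at infinite width and a part $\varepsilon V_1$ due to sampling the features.

We will often use two identities. Gaussian integration by parts gives $\mathbb E[ZU]=-rP$, so

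$$\rho H=r^2+\mathbb E[MU]/P.\tag{4}$$

Under (2), it follows that $a^2\ell=\rho^2+\rho H=1+\mathbb E[MU]/P$. Since $MU=tU-U^2$ and $V_0+V_1=a^2\ell+b^2z$, we then have

$$V_0+V_1-1=\frac{t\,\mathbb EU}P-\Big(1-\frac z{nP}\Big)\frac{\mathbb EU^2}P.\tag{5}$$

Every solution of (1)–(3) has $\varepsilon<1$ and $z\le nP$, so (5) forces $t>0$.

**How the framework is derived.** With $W$ fixed, Gordon's comparison inequality replaces the classifier by a ridge-type estimator with regularization $\kappa$. Averaging over $W$ then converts $\kappa$ into $\gamma$. Appendix A gives the full proof.

**How we use it.** At $\delta=0$, the equations $nP=z$ and (2) do not involve the width. We want them to determine $t$ and $\gamma$ from $\rho$. This needs the following lemma, proved in Appendix B.

> **Lemma 1 (Margin inequality).** Fix $\rho\in(0,1)$. Then $\partial H/\partial t>0$ wherever $H>0$, and $H$ takes each positive value at exactly one $t$.

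When $M$ has a log-concave density, the inequality follows from a correlation argument. Label noise can destroy log-concavity. Our proof shows that wherever the correlation argument fails, a variance bound takes its place.

### 4.2 The "wider is better" property

To locate the threshold, define

$$T(\gamma,c)=\frac nz\,\mathbb E(cS+Z)_-^2+(1/\ell-1)\,c^2 .$$

There is a unique $\gamma_*$ with $\min_cT(\gamma_*,c)=1$ (Lemma 4). Set $k_*=z(\gamma_*)$.

> **Theorem 2 (Wider is better for max-margin classification).** With probability tending to one, the data are separable if $k>k_*$ and are not separable if $k<k_*$. On $(k_*,\infty]$, the limiting test error $\mathcal E(n,k,0)$ exists and is continuous and strictly decreasing in $k$. As $k\downarrow k_*$, it tends to $k_*/n$.

The proof is in Appendix C. The second descent therefore has no bumps or plateaus, even if the spectrum has many separated scales, and the kernel classifier strictly outperforms every finite width. The last clause also gives a simple bound: the test error at any width above the threshold is less than the number of features per sample needed to separate the data.

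### 4.3 Nonlinear networks

> **Corollary 1.** Let the features be $\sigma(w_j^\top x)$, with $w_1,\dots,w_K$ independent and uniform on the unit sphere. Suppose that $\sigma$ is nonlinear and twice differentiable, that $\sigma'$ and $\sigma''$ are bounded, and that $\mathbb E\sigma(Z)=\mathbb E\sigma''(Z)=0\ne\mathbb E[Z\sigma(Z)]$. Suppose also that $f$ is Lipschitz with values in $(0,1)$. Then the limiting max-margin test error is strictly decreasing in the width above the separability threshold.

The conditions on $\sigma$ hold for tanh and erf. The corollary follows from Theorem 2 and the universality theorem of Montanari et al. (2023); see Appendix C.4.

## 5 More data and features are better for soft-margin classification

Below the threshold there is no max-margin classifier, and adding data moves the threshold. With a positive ridge we can compare all widths and sample sizes.

> **Theorem 3 (More is better for soft-margin classification).** The limit $\mathcal E(n,k,\delta)$ exists for all $n,\delta>0$ and $k\in(0,\infty]$. Let $n'\ge n$ and $k'\ge k$, with $(n',k')\neq(n,k)$. For every $\delta>0$ there is a finite $\delta'\ge\delta$ such that
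>
> $$\mathcal E(n',k',\delta')<\mathcal E(n,k,\delta).$$
>
> In particular, $\inf_{\delta>0}\mathcal E(n,k,\delta)$ is nonincreasing in both $n$ and $k$.

The proof, in Appendix D, begins as in regression by raising the ridge to hold $\gamma$ fixed. As the classifier improves, however, $P$ may fall, and holding $\gamma$ fixed could then require a negative ridge. We let $\gamma$ rise just enough to keep the ridge at least $\delta$.

## 6 Discussion

One might expect a narrow max-margin model to gain some useful regularization from having few features, at least when labels are noisy. Theorem 2 shows that in this model no such gain ever outweighs the noise of sampling the features. All widths lie on one curve $\rho\mapsto(t,\gamma)$, determined by the task and the sample size. Width only decides how far along this curve the classifier gets.

Our results are asymptotic and assume binary labels that depend on a single Gaussian target. For ReLU they describe the Gaussian equivalent model, since the universality theorem we cite excludes that activation. We also leave open the logistic loss at optimal positive ridge, where one would need a version of Lemma 1 for the logistic proximal map.

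## A Derivation of the eigenframework

This appendix proves Theorem 1. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. We take $k<\infty$ until the last paragraph.

### A.1 Two known results

**Anisotropic Marchenko–Pastur law** (Rubio & Mestre, 2011). Let $A=\Lambda^{1/2}W^\top W\Lambda^{1/2}/K$ and $z_0=\int\mathcal L\,d\mu$. For $\zeta>0$, let $\gamma$ be the unique positive solution of $\zeta=\gamma(1-z_0/k)$. Then

$$d^{-1}\operatorname{tr}A(A+\zeta I)^{-1}\to z_0,\qquad v^\top A(A+\zeta I)^{-1}v\to\ell .$$

**Gaussian min-max theorem** (Gordon, 1988; Thrampoulidis et al., 2015). Let the matrix $X$ and vectors $g,g'$ have independent standard normal entries. Let $\Theta,\mathcal W$ be compact, $\pi$ continuous, and $\Gamma\succeq0$ deterministic. Set

$$\Xi=\min_{\theta\in\Theta}\max_{w\in\mathcal W}\ w^\top X\Gamma^{1/2}\theta+\pi(\theta,w),$$

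$$\hat\Xi=\min_{\theta\in\Theta}\max_{w\in\mathcal W}\ \|\Gamma^{1/2}\theta\|\,g^\top w+\|w\|\,g'^\top\Gamma^{1/2}\theta+\pi(\theta,w).$$

Then $\mathbb P(\Xi<c)\le2\mathbb P(\hat\Xi\le c)$ for every $c$. If both sets are convex and $\pi$ is convex-concave, then also $\mathbb P(\Xi>c)\le2\mathbb P(\hat\Xi\ge c)$.

The usual statement has $\Gamma=I$. A change of variables gives invertible $\Gamma$, and the limit of $\Gamma+\eta I$ as $\eta\downarrow0$ gives the general case.

### A.2 Averaging over the features

Given $W$, define

$$C=\mathbb E[\psi\psi^\top]=\frac{W\Lambda W^\top+\tau dI}K,\qquad u=\mathbb E[G\psi]=\frac{W\Lambda^{1/2}v}{\sqrt K},\qquad \Gamma=C-uu^\top\succeq0 .$$

Their norms are bounded by a constant w.h.p.

**Lemma 2 (Feature statistics).** Let $\kappa=\gamma(1-z/k)\ge0$ and $R=(C+\kappa I)^{-1}$. Then $u^\top Ru\to\ell$ and $d^{-1}\operatorname{tr}CR\to z$. If $\kappa>0$, then also

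$$u^\top CR^2u\to\ell_2+\varepsilon(\ell-\ell_2),\qquad d^{-1}\operatorname{tr}C^2R^2\to q+\varepsilon(z-q).$$

*Proof.* Put $\zeta=\kappa+\tau/k=\gamma(1-z_0/k)$ and $\zeta_d=\kappa+\tau d/K\to\zeta$. Then $u^\top Ru=v^\top A(A+\zeta_dI)^{-1}v\to\ell$. The matrices $A$ and $W\Lambda W^\top/K$ have the same nonzero eigenvalues, so $d^{-1}\operatorname{tr}R\to(k-z_0)/\zeta=k/\gamma$. Hence $d^{-1}\operatorname{tr}CR\to k-\kappa k/\gamma=z$.

Both quantities are convex in $\kappa$, so their derivatives converge too. We have $CR^2=(1+\kappa\partial_\kappa)R$. Direct differentiation gives

$$\gamma\partial_\gamma\ell=-(\ell-\ell_2),\qquad \gamma\partial_\gamma z=-(z-q),\qquad \partial_\gamma\kappa=1-q/k .$$

Thus $\kappa\partial_\kappa=(1-\varepsilon)\gamma\partial_\gamma$, which gives the last two limits. ∎

By passing to subsequences, we may now treat $C$ and $u$ as deterministic, with bounded norms and with these limits.

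### A.3 The comparison problem

Fix a solution of (1)–(3), and recall that $t>0$. Replacing the margin $1$ by $t$ in the definition of $\hat\theta$ only multiplies $\hat\theta$ by $t$, so we make this replacement.

Write $m=u^\top\theta$ and $s=\|\Gamma^{1/2}\theta\|$. The vector of training margins has the form $m\mathbf S+X\Gamma^{1/2}\theta$, where $\mathbf S$ holds $N$ independent copies of $S$ and $X$ is an independent standard Gaussian matrix. With $\mathcal W=\{w\ge0:\|w\|\le1\}$, define

$$D(\theta)=d^{-1/2}\big\|(t\mathbf 1-m\mathbf S-X\Gamma^{1/2}\theta)_+\big\|=\max_{w\in\mathcal W}\ d^{-1/2}w^\top(t\mathbf 1-m\mathbf S-X\Gamma^{1/2}\theta).$$

The classifier minimizes $\|\theta\|^2+D^2/\delta$, or $\|\theta\|^2$ subject to $D=0$ when $\delta=0$. Applied conditionally on $\mathbf S$, the min-max theorem compares $D$ with

$$\hat D(\theta)=\max_{w\in\mathcal W}\ d^{-1/2}w^\top(t\mathbf 1-m\mathbf S-sg)-\|w\|\,h^\top\theta,\qquad h\sim\mathcal N(0,\Gamma/d).$$

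Let $F(m,s)=\big(n\,\mathbb E(t-mS-sZ)_+^2\big)^{1/2}$. This function is positive, convex, continuously differentiable, and nondecreasing in $s\ge0$. By the law of large numbers and convexity, $d^{-1/2}\|(t\mathbf 1-m\mathbf S-sg)_+\|\to F(m,s)$ uniformly on compact sets. Hence, uniformly over bounded $\theta$,

$$\hat D(\theta)=\big(Q(\theta)+o_{\mathbb P}(1)\big)_+,\qquad Q(\theta)=F(m,s)-h^\top\theta,\tag{6}$$

and $Q$ is convex in $\theta$.

Now set

$$\theta_*=R(au+bh),\qquad \omega=b/\kappa,\qquad J(\theta)=\|\theta\|^2+2\omega Q(\theta).$$

For deterministic $B$ of bounded norm, $h^\top Bh-d^{-1}\operatorname{tr}BC\to0$ and $u^\top Bh\to0$. Lemma 2 and (3) therefore give

$$u^\top\theta_*\to a\ell=\rho,\qquad \theta_*^\top C\theta_*\to V_0+\varepsilon V_1=1,\qquad h^\top\theta_*\to bz .$$

Thus $(m,s)\to(\rho,r)$ at $\theta_*$. Also $\theta_*^\top(C+\kappa I)\theta_*\to V_0+V_1$, so $\|\theta_*\|$ has a positive limit $\alpha$.

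At $(\rho,r)$ we have $F=bnP$, $\partial_mF=-H/b$ and $\partial_sF=r/b$. By (1), $Q(\theta_*)\to b(nP-z)=\delta\omega$, so

$$J(\theta_*)\to j_*:=\alpha^2+2\delta\omega^2 .$$

By (2), $\rho+H=a$. So, up to vectors of vanishing norm,

$$\frac\kappa2\nabla J(\theta_*)=\kappa\theta_*-Hu+\Gamma\theta_*-bh=(C+\kappa I)\theta_*-au-bh=0 .$$

Strong convexity now gives, uniformly over bounded $\theta$,

$$J(\theta)\ge j_*+\|\theta-\theta_*\|^2-o_{\mathbb P}(1).\tag{7}$$

### A.4 Returning to the classifier

**Upper bound.** Fix $\eta\in(0,1/2)$. Then

$$Q\big((1+\eta)\theta_*\big)\to(1+\eta)\Big[\big(n\,\mathbb E(\tfrac t{1+\eta}-M)_+^2\big)^{1/2}-bz\Big]<(1+\eta)\delta\omega=:c_0 .$$

By (6), the minimum of $\hat D$ over the ball of radius $(1+2\eta)\alpha$ is at most $c_0$ w.h.p. On this ball, for every $c>c_0$,

$$\mathbb P(\min D>c)\le2\,\mathbb P(\min\hat D>c_0).$$

Letting $c\downarrow c_0$ at fixed $d$ shows that $\min D\le c_0$ w.h.p. When $\delta=0$ we have $c_0=0$, so the data are exactly separable.

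In either case, the optimal objective is at most $(1+2\eta)^2(\alpha^2+\delta\omega^2)$. Using $2\omega D\le D^2/\delta+\delta\omega^2$ when $\delta>0$, and $D(\hat\theta)=0$ when $\delta=0$, we obtain w.h.p.

$$\|\hat\theta\|^2+2\omega D(\hat\theta)\le(1+2\eta)^2j_* .\tag{8}$$

**Lower bound.** Fix $\beta>0$ and let

$$\Theta=\{\theta:\ \|\theta\|^2\le4j_*,\ \ |m-\rho|+|s-r|\ge\beta\}.$$

The maps $\theta\mapsto m$ and $\theta\mapsto s$ have bounded Lipschitz constants. By (6) and (7), there is a $c_\beta>0$ such that $\min_\Theta(\|\theta\|^2+2\omega\hat D)>j_*+c_\beta$ w.h.p. The first half of the min-max theorem gives $\min_\Theta(\|\theta\|^2+2\omega D)\ge j_*+c_\beta$ w.h.p.

For small $\eta$, (8) then shows that $\hat\theta\notin\Theta$ w.h.p., while $\|\hat\theta\|^2\le4j_*$. So $(m,s)\to(\rho,r)$ at $\hat\theta$, and its alignment $m/\sqrt{m^2+s^2}$ converges to $\rho$.

**Infinite width.** Take $C=\Lambda$, $u=\Lambda^{1/2}v$ and $\kappa=\gamma$, and replace $(z,\delta)$ by $(z_0,\delta+\tau)$. This leaves (1)–(3) unchanged. Lemma 2, with $\varepsilon=0$, is then immediate from Assumption 1, and the rest of the proof is the same. ∎

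## B The margin inequality and the solution curve

### B.1 Proof of Lemma 1

The variable $M$ has a smooth positive density, whose value at $t$ we call $p$. We can write $M=y(\rho G+rZ')$, where $Z'=yZ$ is standard normal and independent of $G$. So $|M|$ is distributed as $|Z|$, and in particular $p\le2\varphi(t)$. For $t\ge0$ this gives $P\ge\mathbb P(|M|<t)\ge2t\varphi(t)\ge tp$. Hence

$$P\ge tp\qquad\text{for every }t\in\mathbb R.\tag{9}$$

Let $m_j=\mathbb E[M^j\mid M<t]$ and $\Delta=t-m_1>0$. Suppose that $H>0$.

**Case 1: $\Delta<P/p$.** The function $x\mapsto\mathbb E[S\mid M=x]$ is nondecreasing, since its derivative is $\rho\operatorname{Var}(S\mid M=x)/r^2$. The function $x\mapsto t-x$ is decreasing. With $\bar S=\mathbb E[S\mid M<t]$, Chebyshev's correlation inequality gives

$$H=\mathbb E[S(t-M)\mid M<t]\le\bar S\Delta .$$

So $\bar S>0$, and

$$\partial_tH=\bar S-Hp/P\ \ge\ \bar S\,(1-\Delta p/P)>0 .$$

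**Case 2: $\Delta\ge P/p$.** Together with (9), this says that

$$0\le P/p-t\le-m_1 .$$

Differentiating (4) gives

$$\rho\,\partial_tH=m_1-\frac pP(tm_1-m_2)=\frac pP\Big[m_2+m_1\Big(\frac Pp-t\Big)\Big]\ge\frac pP\,(m_2-m_1^2)>0 .$$

This proves the first claim. In particular, once $H$ is positive it stays positive and strictly increasing.

It remains to find the range of $H$. As $t\to\infty$, we have $\mathbb E[SU]=t\,\mathbb ES+O(1)$ and $P\to1$, so $H\to\infty$. For $t<0$ and $S\ge0$, the Gaussian bound $\mathbb E(x-Z)_+\le\Phi(x)/|x|$ for $x<0$ gives $\mathbb E[U\mid S]\le\mathbb P(M<t\mid S)/|t|$. This conditional probability decreases in $S$, so Chebyshev's inequality yields

$$\mathbb E[SU]\le\mathbb E[S_+U]\le P\,\mathbb E[S_+]/|t| .$$

Thus $\limsup_{t\to-\infty}H\le0$, and $H$ takes each positive value exactly once. ∎

### B.2 Solving for $t$ and $\gamma$

By Lemma 1, equation (2) has a unique solution $t=t(\rho,\gamma)$ for each $\rho\in(0,1)$ and $\gamma>0$. It is continuous in $(\rho,\gamma)$, being the unique zero of a jointly continuous function that changes sign there. It is strictly increasing in $\gamma$, because $1/\ell$ is. From now on we regard $P,V_0,V_1$ as continuous functions of $(\rho,\gamma)$. Note that $t$ and $P$ do not depend on $n$, $k$ or $\delta$, and that $P$ increases with $\gamma$.

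Write $Y(\gamma)$ for the right side of (1). For $\delta=0$ we take $Y=z$ on $(0,\infty)$. For $\delta>0$ we take $Y=z+\delta/\kappa$ on $\{\gamma:z<k\}$. In both cases $Y$ decreases strictly from $\infty$ to $0$.

**Lemma 3 (The solution curve).**

(a) For each $\rho\in(0,1)$ there is a unique $\gamma(\rho)$ with $nP=Y$. It is continuous in $\rho$, and $nP\ge Y$ exactly when $\gamma\ge\gamma(\rho)$.

(b) For $\rho$ near $1$, $\gamma(\rho)$ is bounded above and $t(\rho,\gamma(\rho))>0$.

(c) Fix $\bar\gamma<\infty$. For $\rho$ near $1$, we have $V_0>1$ at every $\gamma\le\bar\gamma$ with $z\le n$.

*Proof.* Part (a) holds because $nP$ increases with $\gamma$ and lies in $(0,n)$.

If $z\le n$, then $\gamma$ is bounded below, so $1/\ell-1\ge c_1$ for a constant $c_1>0$. Since $MU\le t_+^2/4$, equations (2) and (4) give

$$\rho^2c_1\le\rho H\le r^2+t_+^2/4 .$$

So $t\ge t_0:=\sqrt{c_1}$ for $\rho$ near $1$, uniformly over such $\gamma$. Because $|M|$ is distributed as $|Z|$,

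$$P\ge\mathbb P(|Z|<t_0),\qquad \mathbb EU^2\ge\mathbb E(t_0-|Z|)_+^2=:c_2>0 .$$

On the curve we have $z\le Y=nP\le n$. Hence $t\ge t_0$ there and $Y$ is bounded away from zero, which proves (b).

For (c), use $\ell_2\ge\ell^2$ and $P\le1$ to get $V_0\ge\rho^2+c_2\,q(\bar\gamma)/n$. This exceeds $1$ for $\rho$ near $1$. ∎

## C Proof of Theorem 2

In this appendix $\delta=0$, so the curve $\gamma(\rho)$ does not depend on $k$.

### C.1 The margin level vanishes exactly once

**Lemma 4 (The threshold).** The function $T_*(\gamma)=\min_cT(\gamma,c)$ increases continuously and strictly from $0$ to $\infty$. Along the curve $\gamma(\rho)$, the margin level $t$ has exactly one zero $\rho_*$. Moreover, $\gamma(\rho_*)=\gamma_*$, and $t>0$ on $(\rho_*,1)$.

*Proof.* The function $T$ is continuous and strictly increasing in $\gamma$. It is strongly convex in $c$, locally uniformly in $\gamma$. So $T_*$ is continuous and strictly increasing.

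As $\gamma\to0$, we have $T_*\le T(\gamma,0)=n/(2z)\to0$. As $\gamma\to\infty$, the first term of $T$ diverges uniformly on $|c|\le1$, and the second diverges uniformly on $|c|\ge1$. Thus $\gamma_*$ exists and is unique. The minimizer $c_*$ of $T(\gamma_*,\cdot)$ is positive, because

$$\partial_cT(\gamma_*,0)=-2(n/z)\,\mathbb E[S]\,\mathbb E[Z_-]<0 .$$

Now put $t=0$ and $c=\rho/r$, with $\gamma$ arbitrary. Then

$$r^2T=\frac nz\,\mathbb EU^2+\rho^2(1/\ell-1),\qquad \frac r2\,\partial_cT=\rho(1/\ell-1)-\frac{nP}zH .$$

At $t=0$, equation (4) reads $\mathbb EU^2+\rho PH=r^2P$. So $\partial_cT=0$ implies $T=nP/z$. It follows that $nP=z$ and (2) hold together exactly when $\partial_cT=0$ and $T=1$, that is, when $(\gamma,c)=(\gamma_*,c_*)$. This gives the unique zero $\rho_*$. Positivity on $(\rho_*,1)$ follows from continuity and Lemma 3(b). ∎

### C.2 The alignment determines the width

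Along the curve, define the continuous function

$$\varepsilon(\rho)=\frac{1-V_0}{V_1}=1-\frac{t\,\mathbb EU}{P\,V_1},$$

where the second equality is (5) with $nP=z$. By Lemma 4, $\varepsilon(\rho_*)=1$ and $\varepsilon<1$ on $(\rho_*,1)$. By Lemma 3(b,c), $\varepsilon<0$ near $\rho=1$. Let $\rho_\infty$ be the first zero of $\varepsilon$ after $\rho_*$, and for $\rho\in(\rho_*,\rho_\infty)$ set

$$k(\rho)=q+\frac{z-q}{\varepsilon(\rho)}>z .$$

This function is continuous. It tends to $z(\gamma_*)=k_*$ at $\rho_*$ and to $\infty$ at $\rho_\infty$.

By construction, the point of the curve at $\rho$ solves (1)–(3) at width $k(\rho)$. By Theorem 1, the classifier of that width has limiting alignment $\rho$. Limits are unique, so $k(\cdot)$ is injective. A continuous injection on an interval is strictly monotone. Its endpoint limits therefore make $k(\cdot)$ an increasing bijection from $(\rho_*,\rho_\infty)$ onto $(k_*,\infty)$. The point at $\rho_\infty$ solves (1)–(3) with $k=\infty$.

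The limiting alignment is thus continuous and strictly increasing on $(k_*,\infty]$, and the test error $e(\rho)$ is strictly decreasing. As $k\downarrow k_*$, the error tends to $e(\rho_*)$. Since $t=0$ there, $e(\rho_*)=P=z/n=k_*/n$.

### C.3 Below the threshold

Let $k<k_*$, and choose $\gamma$ with $z=k$. Then $\gamma>\gamma_*$, so $T_*(\gamma)>1$. Lemma 2 at $\kappa=0$ gives $\ell_d:=u^\top C^{-1}u\to\ell\in(0,1)$.

We use $D$ and $\hat D$ from Appendix A.3 with $t=0$, on the ellipsoid $\theta^\top C\theta=1$. There $m^2\le\ell_d$, so $s^2=1-m^2$ is bounded away from zero, and (6) still holds.

The unit vector $C^{1/2}\theta$ has component $m/\sqrt{\ell_d}$ along $C^{-1/2}u$. The Gaussian vector $C^{-1/2}h$ has covariance at most $I/d$. Its component along that direction therefore vanishes, and its squared norm is at most $k+o_{\mathbb P}(1)$. Uniformly on the ellipsoid,

$$h^\top\theta\le\sqrt{k(1-m^2/\ell_d)}+o_{\mathbb P}(1).$$

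On the other hand, $T(\gamma,m/s)\ge T_*(\gamma)$ rearranges to

$$F(m,s)^2\ge k(1-m^2/\ell)+k\big(T_*(\gamma)-1\big)s^2 .$$

So $\min\hat D$ exceeds a positive constant w.h.p. By the min-max theorem, $\min D>0$ w.h.p. Every nonzero $\theta$ then misclassifies some training point. This completes the proof of Theorem 2. ∎

### C.4 Proof of Corollary 1

Let $\sigma_1=\mathbb E[Z\sigma(Z)]$ and $\tau=\mathbb E\sigma(Z)^2-\sigma_1^2>0$. Under the hypotheses of the corollary, Theorem 2 of Montanari et al. (2023) compares the features $\sigma(w_j^\top x)$ with the Gaussian features $\sigma_1w_j^\top x+\sqrt\tau\,\xi_j$. It states that, in the separable regime, the expectations of any Lipschitz function of the two max-margin test errors differ by $o(1)$.

Up to a common scale, these Gaussian features are ours with $\Lambda=\sigma_1^2I$ and with the rows of $W$ normalized to length $\sqrt d$. The normalization multiplies $W$ by a diagonal matrix within $o_{\mathbb P}(1)$ of the identity in operator norm. It therefore preserves Lemma 2 and the norm bounds, which are all that we used about $W$. So Theorem 2 holds for the Gaussian features, and the nonlinear test error converges to the same constant at every finite $k>k_*$. ∎

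## D Proof of Theorem 3

Write $V=V_0+\varepsilon V_1$, with $\varepsilon$ as in (3).

**Existence.** Follow the curve $\gamma(\rho)$ of Lemma 3 for $(n,k,\delta)$. On it, (1) and (2) hold and $0\le\varepsilon<1$. By Lemma 3(b,c), $V>1$ near $\rho=1$. At any point of the curve with $t\le0$, equation (5) gives $V<V_0+V_1\le1$.

Such a point exists. Suppose instead that $t>0$ along the whole curve, and let $\rho\to0$. Then $P\ge e(\rho)\to1/2$, so $\gamma(\rho)$ stays bounded, and (2) gives $H\to0$. But the value of $H$ at $t=0$ tends to $2\,\mathbb E[S]\,\mathbb E[Z_-]>0$, and by Lemma 1 its value at any $t>0$ is larger. This is a contradiction.

So $V=1$ somewhere on the curve, and Theorem 1 applies.

**Improvement.** Let $(\rho_0,\gamma_0)$ give a solution for $(n,k,\delta)$. Let primes denote quantities computed with $(n',k',\delta)$, so that $\gamma'(\rho)$ is the corresponding curve of Lemma 3. At $(\rho_0,\gamma_0)$ we have $\kappa'\ge\kappa$, and so

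$$n'P\ge nP=z+\delta/\kappa\ge z+\delta/\kappa' .$$

By Lemma 3(a), $\gamma'(\rho_0)\le\gamma_0$. Consider the continuous path

$$\tilde\gamma(\rho)=\max\{\gamma_0,\gamma'(\rho)\},\qquad \rho_0\le\rho<1 .$$

It starts at $\gamma_0$, and along it $\kappa'>0$ and $n'P\ge z+\delta/\kappa'$.

At fixed $(\rho,\gamma)$, the quantity

$$V=a^2\big[\ell_2+\varepsilon(\ell-\ell_2)\big]+b^2\big[q+\varepsilon(z-q)\big]$$

is strictly decreasing in $n$ through $b$, and strictly decreasing in $k$ through $\varepsilon$. So $V'<1$ at the start of the path. Near $\rho=1$, the path is bounded by Lemma 3(b) and satisfies $z\le n'$, so $V'>1$ by Lemma 3(c). Hence $V'=1$ at some $\rho_1>\rho_0$.

At that point, set $\delta'=\kappa'(n'P-z)\ge\delta$. Then (1)–(3) hold for $(n',k',\delta')$, and Theorem 1 gives

$$\mathcal E(n',k',\delta')=e(\rho_1)<e(\rho_0)=\mathcal E(n,k,\delta).\qquad∎$$
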